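# Can We Prove Label Blindness by Freezing One Input?

Claude

*Autonomous unpublished manuscript*

## Abstract

Out-of-distribution (OOD) detectors are often built on representations learned without labels. The Label Blindness Theorem of Yang, Yu and Desell (2025) says that an optimal sufficient representation carries no information about an independent part of the input that its surrogate task does not use. We prove it by freezing that part at a constant and averaging over the constant. I) The proof has three short steps and needs only the definition and non-negativity of mutual information. II) Unlike the shortest earlier argument we know, it neither identifies an optimal representation nor uses the data processing inequality. III) It covers deterministic and randomized encoders together, and gives the corollary for filtered distributions.

## 1 Introduction

A classifier in a safety-critical system will meet inputs whose true label it never saw in training. OOD detection tries to flag these inputs. Since annotation is expensive, many detectors rely on features trained for a surrogate task. Yang et al. (2025) identified a limit of this approach: if the task and the label depend on independent parts of the input, an information bottleneck discards everything about the label.

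Their proof has thirteen steps and three auxiliary lemmas, and it separates the minimizers into three types. A much shorter proof follows from an inequality of Achille and Soatto (2018). Both first determine the best possible compression and then show that it leaves no room for the label.

This leads to our question: *do we need to know the optimum in order to know that it is blind?* We do not. It is enough to compare an encoder with its own restrictions. The contributions are:

- **A proof by freezing.** We prove the Label Blindness Theorem with no auxiliary lemma and no case analysis.
- **Restricted encoders.** The same proof applies to families of encoders that cannot reach the unrestricted optimum.
- **Filtered distributions.** We deduce the corollary of Yang et al. on label-filtered data, and state what it does and does not say about unseen inputs.

## 2 Preliminaries

### 2.1 Representations and the Bottleneck Loss

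As in the proofs of Yang et al., variables are discrete, and tasks and representations have finite entropy. Appendix B.3 treats general alphabets. The input is $\mathbf x=(\mathbf x_1,\mathbf x_2)$, and its parts have mass functions $p_1$ and $p_2$.

An *encoder* $q$ assigns a distribution $q(\cdot\mid a,b)$ to each input value $(a,b)$. Its *representation* $\mathbf z$ is drawn from $q(\cdot\mid\mathbf x)$ using fresh randomness. The encoder is *deterministic* if each of these distributions is a point mass.

**Definition 2.1.** Sufficiency (Federici et al., 2020). We call $\mathbf z$ sufficient for a task $\mathbf y_1$ when $I(\mathbf x;\mathbf y_1\mid\mathbf z)=0$.

For a fixed real $\beta$, the information bottleneck loss is

$$\mathcal L(\mathbf z)=I(\mathbf x;\mathbf z)-\beta I(\mathbf z;\mathbf y_1).$$

### 2.2 Frozen Encoders

**Definition 2.2.** Freezing. For a value $c$ of $\mathbf x_2$, the frozen encoder is $q_c(\cdot\mid a,b)=q(\cdot\mid a,c)$, and $\mathbf z_c$ is its representation. A family of encoders is *closed under freezing* if it contains every $q_c$ whenever it contains $q$.

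The family of all encoders is closed under freezing, and so is the family of all deterministic encoders. Both matter: Yang et al. state their theorem for arbitrary representations, while their appendix assumes deterministic ones.

## 3 Guaranteed Blindness by Freezing

This section states the theorem and its corollary. Appendix B contains the complete proofs.

### 3.1 The Label Blindness Theorem

**Theorem 3.1.** Strict Label Blindness (Yang et al., 2025, Theorem 3.1).
*Suppose that $\mathbf x_1$ and $\mathbf x_2$ are independent and that $H(\mathbf y_1\mid\mathbf x_1)=0$. If $\mathbf z$ minimizes $\mathcal L$ among the representations sufficient for $\mathbf y_1$, then $I(\mathbf x_2;\mathbf z)=0$. The same holds if the minimum is taken within any family of encoders closed under freezing.*

See Appendix B.1 for the proof. A sufficient $\mathbf z$ that minimizes $\mathcal L$ among all representations is a special case.

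For deterministic encoders the whole argument is as follows. Being sufficient means determining $\mathbf y_1$, so $\mathbf z=g(\mathbf x_1,\mathbf x_2)$ has the least entropy among the functions of $\mathbf x$ that determine $\mathbf y_1$. For each $c$ in the support of $\mathbf x_2$, independence shows that $g(\mathbf x_1,c)$ is another such function and that it is distributed as $\mathbf z$ given $\mathbf x_2=c$. Hence

$$H(\mathbf z)\le H(\mathbf z\mid\mathbf x_2=c)\quad\text{for every such }c,$$

and so $I(\mathbf x_2;\mathbf z)=0$. Randomized encoders add one term, $H(\mathbf z\mid\mathbf x)$, which cancels on averaging.

In OOD detection, the training data are the inputs whose label lies in an in-distribution (ID) set $\mathbb Y_{in}$. If the label depends only on $\mathbf x_2$, this selection merely reweights the values $c$.

**Corollary 3.2.** Blindness after Filtering (Yang et al., 2025, Corollary 3.3).
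*Let $\mathbf x_1,\mathbf x_2$ be independent, with $\mathbf y_2=f_2(\mathbf x_2)$ and $P(\mathbf y_2\in\mathbb Y_{in})>0$. Let $\mathbf x'=(\mathbf x_1',\mathbf x_2')$ have the law of $\mathbf x$ given $\mathbf y_2\in\mathbb Y_{in}$, or any other product law with that support. Let $\mathbf y_1'=f_1(\mathbf x_1')$. If $\mathbf z$ minimizes $I(\mathbf x';\mathbf z)-\beta I(\mathbf z;\mathbf y_1')$ among the representations of $\mathbf x'$ sufficient for $\mathbf y_1'$, in either sense of Theorem 3.1, then*

$$I(\mathbf x_2';\mathbf z)=I(f_2(\mathbf x_2');\mathbf z)=0.$$

*For every joint law of $\mathbf x$ and $\mathbf x'$ that makes $\mathbf x_1'$ independent of $(\mathbf x_2,\mathbf x_2')$, we also have $I(\mathbf x_2;\mathbf z)=I(\mathbf y_2;\mathbf z)=0$.*

See Appendix B.2 for the proof. A joint law is needed to give the last two quantities a meaning. Our condition includes the convention in Appendices D.5 and D.6 of Yang et al., where $\mathbf x_2'$ is a function of $\mathbf x_2$ and $\mathbf x_1'$ is independent of $\mathbf x_2$.

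### 3.2 Distinctions from the Shortest Known Proofs

We know three short routes to the theorem from the literature. Like ours, each needs the fact that $I(\mathbf z;\mathbf y_1)$ is the same for all sufficient representations.

**The nuisance inequality.** Achille and Soatto (2018, Proposition 3.1) show that $I(\mathbf z;\mathbf n)\le I(\mathbf z;\mathbf x)-I(\mathbf x;\mathbf y)$ when $\mathbf z$ is sufficient for $\mathbf y$ and $\mathbf n$ is independent of $\mathbf y$. For a deterministic task, the task itself is an optimal representation (Kolchinsky et al., 2019). Written out, this gives the shortest earlier proof we know:

$$
\begin{aligned}
H(\mathbf y_1)&=I(\mathbf x;\mathbf y_1) &&\text{(cost of the competitor }\mathbf y_1\text{)}\\
&\ge I(\mathbf x;\mathbf z) &&\text{(minimality)}\\
&\ge I(\mathbf x_2,\mathbf y_1;\mathbf z) &&\text{(data processing)}\\
&=I(\mathbf x_2;\mathbf z)+I(\mathbf y_1;\mathbf z\mid\mathbf x_2) &&\text{(chain rule)}\\
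&=I(\mathbf x_2;\mathbf z)+H(\mathbf y_1) &&\text{(independence, sufficiency).}
\end{aligned}
$$

**Superfluous information.** The chain rule gives $I(\mathbf x;\mathbf z)=I(\mathbf x;\mathbf z\mid\mathbf y_1)+I(\mathbf z;\mathbf y_1)$ (Federici et al., 2020). The competitor $\mathbf y_1$ forces the first term to vanish. Data processing along $\mathbf x_2\to\mathbf y_1\to\mathbf z$ then finishes the proof; compare Almudévar and Ortega (2026, Theorem 1).

**Mixing the encoder.** Xu and Zheng (2025, Lemma 5) and Armstrong (2026) average an encoder over the fibres of a sufficient statistic. For the statistic $\mathbf x_1$, the chain rule shows that this lowers the loss by $I(\mathbf x_2;\mathbf z\mid\mathbf x_1)$. A further step turns the resulting conditional independence into independence. This route is the closest to ours in spirit. However, the mixed encoder is generally randomized, so it is not a competitor when the minimum is over deterministic encoders.

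Freezing applies minimality once and reaches $H(\mathbf z)\le H(\mathbf z\mid\mathbf x_2)$, which is already the conclusion. After the definition of sufficiency is unpacked, no conditional mutual information or Markov chain appears. The earlier routes are themselves short, so the saving over them lies in the ingredients more than in the number of lines.

An example confirms that the optimum is not used implicitly. Take independent fair bits $\mathbf s_1,\mathbf s_2,\mathbf s_3$, and set $\mathbf x_1=(\mathbf s_1,\mathbf s_2)$, $\mathbf x_2=\mathbf s_3$ and $\mathbf y_1=\mathbf s_1\oplus\mathbf s_2$. Allow only encoders that either copy each bit or overwrite it with a constant. This family is closed under freezing, so Theorem 3.1 applies.

Every sufficient member must copy $\mathbf s_1$ and $\mathbf s_2$. At a minimizer, the nuisance inequality therefore gives only the trivial bound of one bit, and the superfluous information is one bit rather than zero. Mixing the identity encoder leaves the family.

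### 3.3 Implications for Approximate Minimizers

The equalities in Appendix B.1 do not use minimality. They show that every sufficient $\mathbf z$ satisfies

$$\mathcal L(\mathbf z)-\sum_c p_2(c)\,\mathcal L(\mathbf z_c)=I(\mathbf x_2;\mathbf z), \tag{1}$$

and that each $\mathbf z_c$ with $p_2(c)>0$ is sufficient. The information kept about $\mathbf x_2$ is exactly the average loss saved by freezing it.

Consequently, if $\mathcal L(\mathbf z)$ is within $\varepsilon$ of the infimum over the sufficient members of its family, and that family is closed under freezing, then $I(\mathbf x_2;\mathbf z)\le\varepsilon$. For the family of all encoders, this recovers the bound of Achille and Soatto in the present setting.

## 4 Related Work

**Minimality and Invariance.** The bottleneck loss is due to Tishby et al. (1999). The principle that minimal sufficient representations ignore nuisances appears in Achille and Soatto (2018). Yang et al. (2025) connect blindness to unlabeled OOD detection, and *Domain Feature Collapse* (2025, Theorem 4.2) states an analogue for supervised training on a single domain.

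**Fixing Independent Coordinates.** Fixing independent inputs and averaging over their values is a standard device in derandomization. Related reductions underlie direct sum theorems for information cost (Chakrabarti et al., 2001). We claim only its use to simplify this theorem.

## 5 Discussion

In Corollary 3.2, $\mathbf z$ encodes the filtered input $\mathbf x'$. One might instead read the original corollary as saying that every optimal encoder stays blind when it is run on the unfiltered input $\mathbf x$. That reading is false, because the loss does not constrain the encoder outside the ID support.

For example, let $\mathbf y_1=\mathbf x_1$ be a fair bit, let $\mathbf y_2=\mathbf x_2$ be independent of it and uniform on $\{0,1,2\}$, and take $\mathbb Y_{in}=\{0,1\}$. Define $g(a,0)=g(a,1)=a$ and $g(a,2)=2$. On ID data, $g$ outputs the task itself and is optimal among sufficient encoders. On unfiltered data, it outputs $2$ exactly on the OOD inputs.

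Freezing shows what remains true. Apply (1) to a minimizer on ID data. No frozen loss is below the minimum, and their average equals the minimum, so $q_c$ is a minimizer for every retained value $c$. Its output is independent of $\mathbf x_2$ even on unfiltered data. Thus the ID loss cannot distinguish a minimizer from an encoder that is blind on the whole population.

## 6 Conclusion

Label blindness can be proved without knowing the optimum. Freezing the unused part of the input preserves sufficiency and saves, on average, exactly the information held about that part. A minimizer has nothing to save, so it holds none.

# Appendix

## A Facts about Entropy and Mutual Information

Appendices B.1 and B.2 use only the following (Cover and Thomas, 2006, Chapter 2).

$(P_1)$ Definition: $I(\mathbf u;\mathbf v)=H(\mathbf v)-H(\mathbf v\mid\mathbf u)$, and likewise conditionally on a third variable.

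$(P_2)$ Zero entropy: $H(\mathbf v\mid\mathbf u)=0$ exactly when $\mathbf v$ is almost surely a function of $\mathbf u$.

$(P_3)$ Non-negativity: $I(\mathbf u;\mathbf v)\ge0$, with equality exactly when $\mathbf u$ and $\mathbf v$ are independent.

## B Proofs of the Main Results

### B.1 Strict Label Blindness (Theorem 3.1)

**Summary.** Every frozen encoder is a competitor, and averaging the comparisons gives the thesis.

Hypothesis:

$(H_1)$ $\mathbf x_1$ and $\mathbf x_2$ are independent.

$(H_2)$ $H(\mathbf y_1\mid\mathbf x_1)=0$, that is, $\mathbf y_1=f_1(\mathbf x_1)$ for some $f_1$.

$(H_3)$ $\mathbf z$, with encoder $q$, minimizes $\mathcal L$ among the sufficient members of a family closed under freezing.

Thesis:

$(T_1)$ $I(\mathbf x_2;\mathbf z)=0$.

*Proof.*

$(C_1)$ *Sufficient means determining the task.* For any representation $\mathbf w$, $(H_2)$ gives

$$I(\mathbf x;\mathbf y_1\mid\mathbf w)=H(\mathbf y_1\mid\mathbf w)-H(\mathbf y_1\mid\mathbf x,\mathbf w)=H(\mathbf y_1\mid\mathbf w).$$

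So $\mathbf w$ is sufficient exactly when it determines $\mathbf y_1$, and then $\mathcal L(\mathbf w)=I(\mathbf x;\mathbf w)-\beta H(\mathbf y_1)$.

$(C_2)$ *Freeze.* Let $p_2(c)>0$. By $(H_1)$, the pair $(\mathbf x_1,\mathbf z_c)$ has the law of $(\mathbf x_1,\mathbf z)$ given $\mathbf x_2=c$: both give $(a,t)$ the mass $p_1(a)q(t\mid a,c)$. The function that recovers $f_1(\mathbf x_1)$ from $\mathbf z$ therefore also recovers it from $\mathbf z_c$. By $(C_1)$ and $(H_3)$, $I(\mathbf x;\mathbf z)\le I(\mathbf x;\mathbf z_c)$.

$(C_3)$ *Average over $c$.* This gives

$$H(\mathbf z)-H(\mathbf z\mid\mathbf x)\;\le\;\sum_c p_2(c)\big[H(\mathbf z_c)-H(\mathbf z_c\mid\mathbf x)\big]\;=\;H(\mathbf z\mid\mathbf x_2)-H(\mathbf z\mid\mathbf x).$$

In the equality, the first terms agree by $(C_2)$, and the second terms are both $\sum_{a,c}p_1(a)p_2(c)H\big(q(\cdot\mid a,c)\big)$. Hence $I(\mathbf x_2;\mathbf z)=H(\mathbf z)-H(\mathbf z\mid\mathbf x_2)\le0$, and $(P_3)$ gives $(T_1)$. ∎

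### B.2 Blindness after Filtering (Corollary 3.2)

**Summary.** Filtering keeps the two parts independent, so Theorem 3.1 applies.

*Proof.*

$(C_1)$ Conditioning on $\mathbf y_2\in\mathbb Y_{in}$ gives $(a,c)$ the mass

$$p_1(a)\cdot\frac{p_2(c)\,\mathbf 1[f_2(c)\in\mathbb Y_{in}]}{P(\mathbf y_2\in\mathbb Y_{in})}.$$

So in either case of the statement, $\mathbf x'$ has a product law $p_1'(a)p_2'(c)$. By Theorem 3.1, $\mathbf z$ is independent of $\mathbf x_2'$, and hence of $f_2(\mathbf x_2')$.

$(C_2)$ Let $q$ be the encoder of $\mathbf z$. If $\mathbf x_1'$ is independent of $(\mathbf x_2,\mathbf x_2')$, then for every $(b,c)$ of positive probability,

$$P(\mathbf z=t\mid\mathbf x_2=b,\mathbf x_2'=c)=\sum_a p_1'(a)q(t\mid a,c)=P(\mathbf z=t\mid\mathbf x_2'=c)\overset{(C_1)}{=}P(\mathbf z=t).$$

So $\mathbf z$ is independent of $\mathbf x_2$, and hence of $\mathbf y_2$. ∎

### B.3 General Alphabets

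**Summary.** The same three steps work when entropies may be infinite. This extension is not needed for the setting of Yang et al.

Let the variables take values in standard Borel spaces, let encoders be Markov kernels, and define mutual information by relative entropy. Assume $(H_1)$, $(H_3)$ and $\mathbf y_1=f_1(\mathbf x_1)$ with $f_1$ measurable. Assume also that both terms of $\mathcal L(\mathbf z)$ are finite, so that the minimum is a real number. We show that $I(\mathbf x_2;\mathbf z)=0$.

In place of cancelling entropies, we use Kolmogorov's identity (Polyanskiy and Wu, 2025, Chapter 3):

$$I(\mathbf u,\mathbf v;\mathbf w)=I(\mathbf v;\mathbf w)+\int I(\mathbf u;\mathbf w\mid\mathbf v=c)\,dP_{\mathbf v}(c). \tag{2}$$

*Proof.*

$(C_1)$ If $\mathbf w$ is sufficient, then given $\mathbf w$ the task is independent of $\mathbf x$, and hence of itself. Its conditional law is therefore a point mass, so $\mathbf w$ determines it. The converse is immediate. For such $\mathbf w$, (2) gives $I(\mathbf w;\mathbf y_1)=I(\mathbf w,\mathbf y_1;\mathbf y_1)=I(\mathbf y_1;\mathbf y_1)$. This constant is finite because it equals $I(\mathbf z;\mathbf y_1)$.

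$(C_2)$ Step $(C_2)$ of Appendix B.1 holds for almost every $c$, with the common law $P_{\mathbf x_1}(da)\,q(dt\mid a,c)$. Since $\mathbf x_2$ is independent of $(\mathbf x_1,\mathbf z_c)$, it yields $I(\mathbf x;\mathbf z)\le I(\mathbf x;\mathbf z_c)=I(\mathbf x_1;\mathbf z_c)$.

$(C_3)$ By (2) and $(C_2)$,

$$I(\mathbf x;\mathbf z)=I(\mathbf x_2;\mathbf z)+\int I(\mathbf x_1;\mathbf z_c)\,dP_{\mathbf x_2}(c)\ge I(\mathbf x_2;\mathbf z)+I(\mathbf x;\mathbf z).$$

Since $I(\mathbf x;\mathbf z)$ is finite, $I(\mathbf x_2;\mathbf z)=0$. ∎
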